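# Points of Increase of Hermite Processes and Regression on a Non-Gaussian Long Memory Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a Hermite process of any order, with self-similarity index $H\in(\frac12,1)$, has points of increase and points of decrease. The Hausdorff dimension of each set is one minus a two-sided persistence exponent, and it lies in $[2H-1,H]$. With positive probability, the occupation density vanishes at levels interior to the range. We apply this to regression on a Hermite process, with independent Hermite noise and a regression function that is Hölder of order $\beta\le1$. For the usual compactly supported kernels and bandwidth $n^{-\alpha}$, the kernel estimator converges uniformly on the range if $\alpha<H$. If $\alpha>H$, it is undefined at some interior levels with positive probability. When the noise is Gaussian, we also find the minimax exponent for uniform estimation.

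## 1. Introduction

Suppose that we observe the pairs $(Z_{i/n},Y_i)$, $0\le i\le n-1$, where

$$Y_i=r(Z_{i/n})+\varepsilon_i,\qquad \varepsilon_i=n^{H_2}\big(X_{(i+1)/n}-X_{i/n}\big).\tag{1.1}$$

The unknown function $r$ is estimated by

$$\hat r_n(x)=\frac1{S_n(x)}\sum_{i=0}^{n-1}K\Big(\frac{x-Z_{i/n}}h\Big)Y_i,\qquad S_n(x)=\sum_{i=0}^{n-1}K\Big(\frac{x-Z_{i/n}}h\Big),\tag{1.2}$$

with $h=n^{-\alpha}$ and $\alpha>0$. Our assumptions are these:

- the regressor $Z$ is a Hermite process of order $q\ge1$ and index $H\in(\frac12,1)$;
- $X$ is a Hermite process of any order and index $H_2\in(\frac12,1)$, independent of $Z$;
- $r$ belongs to the class $\mathcal C_\beta$ of functions with $|r(x)-r(y)|\le|x-y|^\beta$, where $0<\beta\le1$;
- $K$ is Lipschitz, positive on $(-1,1)$ and zero elsewhere, as are the triangle, Epanechnikov and quartic kernels.

Sued, Torres and Tudor [19] studied (1.1) with a fractional Brownian regressor. As in much of cointegrating regression (see [22]), their argument divides by the limit of $S_n(x)/(nh)$, which is the local time at $x$. They also suggested that their bandwidth conditions, which include $\alpha<H/2$, could be weakened. Both points raise the same question: does the regressor leave enough observations near every level that it crosses?

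For Brownian motion it does. The local time is positive throughout the interior of the range (Ray [18]), and the path has no point of increase (Dvoretzky, Erdős and Kakutani [9]). Here $t$ is a *point of increase* of $Z$ if, for some $\eta>0$,

$$Z_s\le Z_t\le Z_u\qquad\text{whenever } t-\eta\le s\le t\le u\le t+\eta .$$

A *point of decrease* is a point of increase of $-Z$. Duffy [8, Remark 2.8] uses Ray's theorem for uniform estimation and asks whether it extends to other continuous regressors, notably fractional Brownian motion.

We show that both Brownian properties fail for every Hermite process. Put

$$p(T)=P\big(\operatorname{sgn}(u)Z_u\ge-1\text{ for all }|u|\le T\big),\qquad \theta=\liminf_{T\to\infty}\frac{\log(1/p(T))}{\log T}.\tag{1.3}$$

We prove that $1-H\le\theta\le2-2H$ and that the points of increase have dimension $1-\theta$ almost surely. The same holds for $-Z$, with its own exponent (Theorems 4.4 and 4.6). With positive probability, any prescribed compact interval of levels lies inside the range and contains levels that are visited only once. The time spent within $h$ of these levels is $h^{1/H+o(1)}$.

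Because of these levels, $H$ is the critical value of $\alpha$ for uniform consistency (Theorem 5.1). They also govern the uniform rate. The estimator (1.2) attains $n^{-\kappa+o(1)}$, where

$$\kappa=\frac{\beta H(1-H_2)}{\beta H+1-H_2}.\tag{1.4}$$

If $X$ is Gaussian, no estimator has a better exponent, even on an interval interior to the range (Theorem 5.2).

Points of increase are well understood under independent increments; see [17] for random walks and [4], [7] for Lévy processes. For fractional Brownian motion, related exceptional sets are studied in [3] (record times) and [14] (slow points), and the one-sided persistence exponent was found by Molchan [15]. Aurzada and Mönch [2] obtained that exponent for the Rosenblatt process ($q=2$) through a correlation inequality, together with bounds with non-matching barriers for general $q$. The Rosenblatt local time is continuous by [13]. We know of no earlier result on points of increase for $q\ge2$, which is the case that concerns us. The case $q=1$ is included because it requires no change.

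The usual Gaussian tools are missing when $q\ge2$. Slepian's inequality does not apply, adding a drift can make the law singular (see [5] for $q=2$), and the contributions of different scales multiply instead of adding. Our proof rests on three observations. First, the noise is reflection positive, so $p(T)$ is at least the square of a one-sided probability. Second, an entropy argument transfers this estimate to independent layers of scales. Third, two layers can be joined by resampling a small number of Gaussian coordinates, which pushes $Z$ in either direction.

Several ingredients are classical. Reflection positivity of power laws comes from statistical mechanics [10], and the one-sided bound is a version of the arguments in [15], [1]. The use of entropy to study a conditioned product measure follows Csiszár [6]. The final martingale is of the type introduced by Kahane [12].

Section 2 sets up the representation of $Z$. Section 3 studies the exponent $\theta$, Section 4 constructs the points of increase, and Section 5 returns to regression. The letters $c,C$ denote positive constants whose values may change.

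## 2. Preliminaries: Hermite Processes, Scales and Entropy

We put

$$D=\frac{2-2H}q,\qquad \delta=\tfrac18\min(2H-1,D).$$

For a process $F$ and an interval $V=[s,t]$ we write $F(V)=F_t-F_s$, and we extend this additively to finite unions. The oscillation of $F$ on $V$ is $\operatorname{osc}_VF$.

### 2.1. A representation

As in Takenaka [20], identify $(y,\ell)\in\mathbb R\times(0,\infty)$ with the interval $[y,y+\ell]$. Let $W$ be a Gaussian white noise, on its canonical space, with control measure

$$\nu(dy,d\ell)=D(1+D)\ell^{-2-D}\,dy\,d\ell .$$

Denote by $I_j$ its multiple integrals and by $He_j$ the monic Hermite polynomials (see [16, Chapter 1]). Let $g_t$ be the indicator of the set of intervals containing $t$. Then $\int g_sg_t\,d\nu=|t-s|^{-D}$. Since $qD<1$, we may define

$$Z_t=\varsigma\,I_q\Big(\int_0^tg_s^{\otimes q}\,ds\Big),\qquad t\in\mathbb R,\tag{2.1}$$

where $\varsigma\ne0$ is a constant. For $t\ge0$, put $B^\pm_t=W\big(\int_0^tg_{\pm s}\,ds\big)$.

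**Lemma 2.1.** *There is a measurable map $\Phi$ such that almost surely $(Z_t)_{t\ge0}=\Phi(B^+)$ and $(-Z_{-t})_{t\ge0}=\Phi(B^-)$. For a suitable $\varsigma>0$, $Z$ is the Hermite process of order $q$ and index $H$.*

*Proof.* Let $g_s^\eta=\eta^{-1}\int_s^{s+\eta}g_v\,dv$. The integrals $\int g_s^\eta g_t^\eta\,d\nu$ and $\int g_s^\eta g_t\,d\nu$ are bounded by $C|t-s|^{-D}$ and converge to $|t-s|^{-D}$ as $\eta\to0$. By dominated convergence,

$$Z_t=\lim_{\eta\to0}\varsigma\int_0^tI_q\big((g_s^\eta)^{\otimes q}\big)\,ds\qquad\text{in }L^2 .$$

The integrand is a fixed polynomial in $B^+_{s+\eta}-B^+_s$, and this defines $\Phi$. The computation uses only the inner products of the family $(g_s)$. It therefore applies to $(g_{-s})$. It also applies to the kernels in [19, Definition 2.1], whose inner products are a constant multiple of $|t-s|^{-D}$. □

We allow both signs of $\varsigma$ in Sections 2–4, so every statement applies to the Hermite process and to its negative. The process $Z$ has stationary increments and is locally Hölder of every order less than $H$.

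The unitary map $f\mapsto2^{D/2}f(\cdot/2)$ of $L^2(\nu)$ induces a $P$-preserving transformation $\Theta$ with $Z_t\circ\Theta=2^{-H}Z_{2t}$.

### 2.2. Entropy and scales

Write $\operatorname{Ent}(Q;\mathcal F)$ for the relative entropy of $Q$ with respect to $P$ on a $\sigma$-field $\mathcal F$. It is convex in $Q$, increasing in $\mathcal F$, and superadditive over $P$-independent $\sigma$-fields. The total entropy of $P(\cdot\mid E)$ is $\log(1/P(E))$. Finally,

$$Q(A)\log\frac1{P(A)}\le\operatorname{Ent}(Q;\mathcal F)+\log2,\qquad A\in\mathcal F.\tag{2.2}$$

Let $F$ be a continuous process with values in the sum of the Wiener chaoses of order at most $q$. We say that $F$ *has size $\sigma$* on an interval $U$ if $\|F(V)\|_2\le\sigma(|V|/|U|)^{1/2}$ for all intervals $V\subset U$.

**Lemma 2.2.** *If $F$ has size $\sigma$ on $U$, then*

$$P(\operatorname{osc}_UF>\lambda\sigma)\le Ce^{-c\lambda^{2/q}}.\tag{2.3}$$

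*If moreover $F$ is $\mathcal F$-measurable, then*

$$Q(\operatorname{osc}_UF>\lambda\sigma)\le C\big(1+\operatorname{Ent}(Q;\mathcal F)\big)\lambda^{-2/q}.\tag{2.4}$$

*Proof.* Hypercontractivity and dyadic chaining give, for $m\ge4$,

$$\|\operatorname{osc}_UF\|_m\le Cm^{q/2}\sigma\sum_{i\ge0}2^{i/m-i/2}\le Cm^{q/2}\sigma .$$

Markov's inequality yields (2.3), and (2.2) then yields (2.4). □

For integers $a<b$, let $\mathcal F_{a,b}$ be generated by the noise in $\{2^a<\ell\le2^b\}$, and let $g^{a,b}_t$ be the restriction of $g_t$ to this set. Define $Z^{a,b}$ by (2.1) with $g^{a,b}$ in place of $g$. Thus $Z^{a,b}_t=E[Z_t\mid\mathcal F_{a,b}]$. Disjoint ranges of scales are independent, and $\Theta$ shifts the scales by one.

**Lemma 2.3.** *Let $a\le j\le b$ and $2^j\le|U|\le2^{j+2}$. On $U$, the process $Z^{a,b}$ has size $C2^{jH}$, and $Z-Z^{a,b}$ has size*

$$C\,2^{jH-4\delta\min(j-a,\,b-j)}.$$

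*Proof.* The first claim follows from $\|Z^{a,b}(V)\|_2\le C|V|^H$. For the second, note that

$$0\le|t-s|^{-D}-\int g_s^{a,b}g_t^{a,b}\,d\nu\le|t-s|^{-D}1_{\{|t-s|\le2^a\}}+C2^{-bD}.$$

Using $x^q-y^q\le qx^{q-1}(x-y)$ for $x\ge y\ge0$ and integrating over $V^2$, we get

$$\|(Z-Z^{a,b})(V)\|_2^2\le C|V|\,2^{a(2H-1)}+C|V|^{2H+D}2^{-bD}.$$

This is at most $C\,2^{2jH}\big(2^{-(2H-1)(j-a)}+2^{-D(b-j)}\big)|V|/|U|$. □

### 2.3. Cells

To a compact interval $J$, which we call a *cell*, we attach one Gaussian coordinate. Let $e_J$ be the indicator of the set of intervals contained in $J$ and longer than $|J|/2$, normalized in $L^2(\nu)$. Put

$$\xi_J=W(e_J),\qquad \phi_J(t)=\int g_te_J\,d\nu .$$

The function $\phi_J$ vanishes outside $J$. By scaling,

$$0\le\phi_J\le C|J|^{-D/2},\qquad\int\phi_J^q=c_0|J|^H,\quad c_0>0.\tag{2.5}$$

Take a finite family of cells with disjoint interiors, and let $S$ be their union. The $\xi_J$ are independent standard normal variables. They are independent of $W^\perp$, the restriction of $W$ to the orthogonal complement of the $e_J$. To *resample* the family means to keep $W^\perp$ and replace the $\xi_J$ by new variables that have densities and are independent of each other and of everything else.

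**Lemma 2.4.** *Let $F=Z$, or let $F=Z^{a,b}$ with all the $\xi_J$ measurable with respect to $\mathcal F_{a,b}$. The increments of $F$ outside the cells are functions of $W^\perp$. Moreover,*

$$F(V\cap S)=M(V)+R(V),\qquad M(V)=\varsigma\sum_JHe_q(\xi_J)\int_V\phi_J^q ,$$

*where $R(V)$ is a polynomial of degree less than $q$ in the $\xi_J$, with coefficients in the first $q$ chaoses of $W^\perp$. If the $\xi_J$ are frozen at values in $[-A,A]$ and the cells overlapping $V$ have length $\ell$, then*

$$E\,R(V)^2\le C_A\sum_{j=1}^q\ell^{-(q-j)D}\iint_{(V\cap S)^2}|t-s|^{-jD}\,ds\,dt.\tag{2.6}$$

*Proof.* Take $F=Z$ and write $g_t=\sum_J\phi_J(t)e_J+g_t^\perp$. Outside the cells $g_t=g_t^\perp$. For $V\subset J$, the product formula gives

$$Z(V)=\varsigma\sum_{j=0}^q\binom qjHe_{q-j}(\xi_J)\,I_j\Big(\int_V\phi_J(t)^{q-j}(g_t^\perp)^{\otimes j}dt\Big).$$

The terms with $j=0$ form $M$. After summing over $J$, the kernel of order $j\ge1$ is $\int_{V\cap S}f(t)(g_t^\perp)^{\otimes j}dt$ with $|f|\le C_A\ell^{-(q-j)D/2}$. It is an orthogonal projection of $\int_{V\cap S}f(t)g_t^{\otimes j}dt$, which gives (2.6). Restricting the scales is one more orthogonal projection, so the same proof applies to $Z^{a,b}$. □

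## 3. The Persistence Exponent

We first show that $\theta<1$. We then produce, on any long range of scales, a law of controlled entropy under which the origin looks like a point of increase.

### 3.1. Reflection positivity

**Lemma 3.1.** *For every $T>0$, we have $p(T)\ge P(\min_{[0,T]}Z\ge-1)^2$.*

*Proof.* The processes $B^+$ and $B^-$ have a common covariance $\mathsf C$. Their cross-covariance is

$$\mathsf R(s,t)=\int_0^s\!\!\int_0^t(u+v)^{-D}\,du\,dv .$$

It is nonnegative definite, because $(u+v)^{-D}=c\int_0^\infty e^{-\lambda u}e^{-\lambda v}\lambda^{D-1}d\lambda$. So is $\mathsf C-\mathsf R$, which is the covariance of $(B^+-B^-)/\sqrt2$.

Hence $(B^+,B^-)$ has the law of $(B^0+B^1,B^0+B^2)$, where $B^0,B^1,B^2$ are independent Gaussian processes with covariances $\mathsf R$, $\mathsf C-\mathsf R$, $\mathsf C-\mathsf R$. Given $B^0$, the two sums are independent and identically distributed. By Lemma 2.1,

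$$p(T)=E\Big[P\Big(\min_{[0,T]}\Phi(B^0+B^1)\ge-1\,\Big|\,B^0\Big)^2\Big],$$

and Jensen's inequality finishes the proof. □

**Proposition 3.2.** *We have $\theta\le2-2H<1$.*

*Proof.* Fix $0<\gamma<H$. Since $Z_1$ is centered and not constant, there are $a\in(0,1)$ and $A>0$ such that, with positive probability,

$$\min_{[1,1+a]}Z>a\qquad\text{and}\qquad|Z_t-Z_s|\le A|t-s|^\gamma\ \text{ on }[0,2].$$

On this event, for $x\in(0,a)$, let $t_x$ be the last visit to $x$ in $[0,1]$. Then $Z\ge x$ on $[t_x,1+a]$. At least $an^\gamma/A$ of the intervals $(\frac{i-1}n,\frac in]$ contain some $t_x$, since their images cover $(0,a)$. For each such $i$,

$$Z_{i/n+u}-Z_{i/n}\ge-An^{-\gamma},\qquad0\le u\le a .$$

Taking the expected number of these indices gives $P(\min_{[0,a]}Z\ge-An^{-\gamma})\ge cn^{\gamma-1}$.

By scaling and Lemma 3.1, $p(T)\ge cn^{2\gamma-2}$ for $T=a(n^\gamma/A)^{1/H}$. Thus $\theta\le2H(1-\gamma)/\gamma$. Let $\gamma\uparrow H$. □

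### 3.2. Conditioning on a range of scales

We need the conditioned path to stay away from the barrier. Put

$$\zeta_j^\pm=2^{-jH}\min_{2^j\le u\le2^{j+1}}(\pm Z_{\pm u}),\qquad \Xi_j=\log_2^+\frac1{|\zeta_j^+|}+\log_2^+\frac1{|\zeta_j^-|}.$$

**Lemma 3.3.** *If $P(A)\ge2^{-n}$, then $E\big[\sum_{j=0}^{n-1}\Xi_j\,\big|\,A\big]\le Cn$.*

*Proof.* Apply Lemma 2.4 to the single cell $J=[2^{j-1},2^j]$. Given $W^\perp$, the variables $\zeta_i^+$ with $i\le j-2$ are fixed, and $\zeta_j^+$ is a polynomial of degree $q$ in $\xi_J$ with leading coefficient $\varsigma c_02^{-H}$. Factor this polynomial over $\mathbb C$. Since $\sup_{z\in\mathbb C}E|\xi_J-z|^{-1/2}<\infty$, Hölder's inequality gives

$$E\big[\max(1,|\zeta_j^+|^{-1/(2q)})\,\big|\,W^\perp\big]\le C.$$

Let $\Pi$ be the product of these maxima over the $j\in[0,n)$ of a given parity. Conditioning successively, starting from the largest index, we obtain $E\Pi\le C^n$. By Jensen's inequality,

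$$E[\log\Pi\mid A]\le\log(2^nC^n).$$

The same holds for $\zeta^-$. Add the four inequalities. □

**Proposition 3.4.** *There are numbers $\theta_m\le1$ tending to $\theta$, and probability measures $Q_m$ on $\mathcal F_{0,m}$, with the following properties.*

*(i) For $0\le a<b\le m$, we have $\operatorname{Ent}(Q_m;\mathcal F_{a,b})\le\theta_m(b-a)\log2$.*

*(ii) Write $d(j)=\min(j,m-j)$. With $Q_m$-probability tending to one,*

$$\operatorname{sgn}(u)Z^{0,m}_u\ge\tfrac12\,2^{jH-\delta d(j)}\qquad\text{for }2^j\le|u|\le2^{j+1},$$

*simultaneously for all integers $j$ with $d(j)\ge(\log m)^2$.*

*Proof.* Since $p$ is monotone, we can let $n\to\infty$ along a sequence on which $\vartheta_n:=-n^{-1}\log_2p(2^n)$ tends to $\theta$ and is at most $1$. Let $P_n$ be $P$ conditioned on the event defining $p(2^n)$, and put

$$\bar P_n=\frac1n\sum_{i=0}^{n-1}P_n\circ\Theta^{-i}.$$

*Entropy.* For all integers $a<b$,

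$$\operatorname{Ent}(\bar P_n;\mathcal F_{a,b})\le\frac1n\sum_{i=0}^{n-1}\operatorname{Ent}(P_n;\mathcal F_{a+i,b+i})\le\vartheta_n(b-a)\log2.\tag{3.1}$$

The first inequality is convexity. For the second, apply superadditivity within each residue class of $i$ modulo $b-a$.

*Distance from the barrier.* Let $\Lambda_j=\log_2^+(1/\min(\zeta_j^+,\zeta_j^-))$ if both $\zeta_j^\pm$ are positive, and $\Lambda_j=\infty$ otherwise. Under $P_n$ we have $\zeta_j^\pm\ge-2^{-jH}$ for $0\le j<n$. Hence $\min(\Lambda_j,jH)\le\Xi_j$ for these $j$. By Lemma 3.3, for every fixed $L$,

$$\limsup_n\int\min(\Lambda_0,L)\,d\bar P_n\le C,$$

with $C$ independent of $L$.

Pass to a subsequence on which $\bar P_n(\Lambda_0>l)$ has a limit $\psi(l)$ for every integer $l\ge0$. Then $\sum_l\psi(l)<\infty$. For fixed $j$, the probability $\bar P_n(\Lambda_j>l)$ has the same limit, since it differs from $\bar P_n(\Lambda_0>l)$ by at most $|j|/n$. Therefore

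$$\limsup_n\bar P_n\big(\Lambda_j>\delta d(j)\text{ for some }j\text{ as in (ii)}\big)\le2\sum_{d\ge(\log m)^2}\psi(\lfloor\delta d\rfloor),\tag{3.2}$$

and the right side tends to zero as $m\to\infty$.

*Removing the other scales.* The series

$$Z-Z^{0,m}=\sum_{i\ge1}\big(Z^{-i,m+i}-Z^{1-i,m+i-1}\big)$$

converges locally uniformly, almost surely under $P$ and hence under $\bar P_n$. Its $i$th term has size $C2^{jH-4\delta(d(j)+i)}$ on $[-2^{j+1},2^{j+1}]$. By (2.4) and (3.1), its oscillation there exceeds $2^{jH-2\delta(d(j)+i)}$ with $\bar P_n$-probability at most

$$C(m+i)2^{-4\delta(d(j)+i)/q}.$$

The sum of these bounds, over $i\ge1$ and over the $j$ in (ii), tends to zero as $m\to\infty$, uniformly in $n$. Outside these events, for large $m$,

$$\sup_{|u|\le2^{j+1}}|Z_u-Z_u^{0,m}|\le C2^{jH-2\delta d(j)}\le\tfrac122^{jH-\delta d(j)}.$$

By this bound, (3.1) and (3.2), we may take for $Q_m$ the restriction of $\bar P_n$ to $\mathcal F_{0,m}$, with $n=n(m)$ large enough. □

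## 4. The Points of Increase

Put $n_k=k(k+1)/2$ and $\rho_k=2^{-k^2/2}$. The $k$th *layer* is the $\sigma$-field $\mathcal F_{-n_k,-n_{k-1}}$, which contains $k$ dyadic scales. Set

$$G_k(t)=W\big(g_t^{-n_k,-n_{k-1}}\big),\qquad F^k=Z^{-n_{k+1},-n_{k-1}}.$$

The $G_k$ are independent continuous stationary Gaussian processes, and $G_{k+1}$ has range of dependence $2^{-n_k}\le\rho_k$. The process $F^k$ is the integral of a fixed polynomial in $G_k+G_{k+1}$.

Let $A_k(t)$ be the event

$$\operatorname{sgn}(u)\big(F^k_{t+u}-F^k_t\big)\ge2^{-\delta k}|u|^H\qquad\text{for }\rho_{k+1}\le|u|\le\rho_k .\tag{4.1}$$

We look for times $t$ at which $A_k(t)$ holds for all large $k$.

### 4.1. Joining two layers

Transport $Q_k$ to the $k$th layer by a dilation, keeping its name. Proposition 3.4 says nothing about distances close to $2^{-n_k}$, where two layers meet. We control these distances by resampling.

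**Proposition 4.1.** *For large $k$, there are laws $Q_k'$ on the $k$th layer, of entropy at most $(\theta+o(1))k\log2$, such that*

$$(Q'_k\otimes Q'_{k+1})(A_k(0))\to1 .$$

*Proof.* **Step 1: the laws.** Let $w=w_k=\lceil\log^2(k+1)\rceil$, and let $N$ be the least power of two with $N^{D/2}\ge w^{3q}$. Put

$$v_i=2^{-w}+2^i,\qquad U_i=[v_i,v_{i+1}]\quad(-2w\le i\le w).$$

Split each $U_i$ into $N$ equal cells. Let $\mathcal J_k$ be the family of their images under $u\mapsto\pm2^{-n_k}u$. It has $o(k)$ members.

For large $k$, the families $\mathcal J_k$ occupy disjoint sets. The lengths of the cells are powers of two, so each $\xi_J$ with $J\in\mathcal J_k$ belongs to a single layer, which is layer $k$ or layer $k+1$.

The polynomial $He_q$ takes both signs. Choose a compact interval of positive length on which $\varsigma He_q\ge c>0$. Obtain $Q'_k$ from $Q_k$ by resampling those cells of $\mathcal J_{k-1}\cup\mathcal J_k$ whose coordinates belong to layer $k$. The new values are standard normal variables conditioned on the chosen interval. Each resampled coordinate adds at most a constant to the entropy, which proves the entropy bound.

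**Step 2: conventions.** Dilate by $2^{n_k}$. The two layers become $\mathcal F_{0,k}$ and $\mathcal F_{-k-1,0}$, and $F^k$ becomes $F=Z^{-k-1,k}$. Put $\tilde F=Z^{-3w,3w}$. All the coordinates of $\mathcal J_k$ now belong to $\mathcal F_{-3w,3w}$, and no other resampled coordinate does.

Let the noise have law $Q_k\otimes Q_{k+1}$, and mark the processes after resampling with a prime. We must show that, with probability tending to one,

$$F'_u\ge2^{-\delta k}u^H\qquad\text{for }2^{-(k+1)/2}\le u\le2^{k/2}.\tag{4.2}$$

The argument for $-F'_{-u}$ is identical.

We use (2.4) in two ways.

- The total entropy is $O(k)$, before and after resampling. With $\lambda=k^{2q}$, the failure probability is $O(k^{-3})$. We call this the *global bound* and use it $O(k)$ times.
- Before resampling, the entropy on $\mathcal F_{-3w,3w}$ is $O(w)$. With $\lambda=w^{2q}$, the failure probability is $O(w^{-3})$. We call this the *local bound* and use it $O(w)$ times.

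Thus all the estimates below hold together with probability tending to one. Note that $2^{cw}$ grows faster than every power of $k$.

**Step 3: away from the junction.** Let $w\le|j|\le k/2+2$. Compare $F$ with $Z^{0,k}$ if $j>0$, and with $Z^{-k-1,0}$ if $j<0$. By Lemma 2.3, the difference has size $C2^{jH-4\delta|j|}$ on $[-2^{j+1},2^{j+1}]$. The global bound and Proposition 3.4(ii) give

$$F_u\ge\tfrac142^{jH-\delta|j|},\qquad2^j\le u\le2^{j+1}.\tag{4.3}$$

The cells of $\mathcal J_{k-1}$ lie in $\{|u|>2^{k/2}\}$, and those of $\mathcal J_{k+1}$ lie in $\{|u|<2^{-3k/4}\}$. By Lemma 2.4, $F'-F$ is constant on each of the intervals

$$[2^{-3k/4},v_{-2w}]\qquad\text{and}\qquad[v_{w+1},2^{k/2}].$$

The global bound, applied to $F$ and to $F'$, shows that the first constant is $O(k^{2q}2^{-3kH/4})$. This is $o(2^{-(H+\delta)k/2})$, since $\delta<H/2$. Hence (4.3) holds for $F'$, with $\frac18$ in place of $\frac14$, as long as $u\le v_{-2w}$. This proves (4.2) up to $v_{-2w}$ and gives

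$$F'_{v_{-2w}}\ge y_0:=\tfrac182^{-(H+\delta)w}.\tag{4.4}$$

**Step 4: across the junction.** Apply Lemma 2.4 to $\tilde F'$ and the family $\mathcal J_k$. Put $\Gamma=N^{1-H}=N^{qD/2}$. The main term $M$ is nondecreasing, and (2.5) gives

$$M(U_i)\ge cN(2^i/N)^H=c\,\Gamma2^{iH}.\tag{4.5}$$

Freeze the new coordinates. By (2.6), the remainder $R$ has size $CN^{(q-1)D/2}2^{iH}$ on $U_i$. It is a function of the part of $W^\perp$ lying in $\mathcal F_{-3w,3w}$. That part is independent of the new coordinates and is unchanged by resampling, so the local bound applies to $R$.

The process $F-\tilde F$ has size $C2^{iH-4\delta w}$ on $U_i$, and we apply the global bound to it after resampling. Together these give

$$\operatorname{osc}_{U_i}(F'-M)\le C\big(w^{2q}N^{(q-1)D/2}+k^{2q}2^{-4\delta w}\big)2^{iH}\le\frac Cw\,\Gamma2^{iH}.\tag{4.6}$$

On the first interval $U_{-2w}$, the right side is less than $y_0/2$, because $\Gamma$ is bounded by a power of $w$ and $\delta<H$. On each later interval, it is less than half the gain (4.5) on the preceding interval. Starting from (4.4), induction gives

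$$F'_{v_{i+1}}\ge y_0+\tfrac c2\Gamma2^{iH},\qquad\min_{U_i}F'\ge y_0/2\qquad(-2w\le i\le w).$$

Since $w=o(k)$, this proves (4.2) on $[v_{-2w},v_{w+1}]$.

**Step 5: beyond the junction.** The local bound for $\tilde F$ and the global bound for $F-\tilde F$ give $F_{v_{w+1}}\le Cw^{2q}2^{wH}$. By Step 4, $F'_{v_{w+1}}\ge cw^{3q}2^{wH}$. The constant value of $F'-F$ on $[v_{w+1},2^{k/2}]$ is therefore positive, and (4.3) proves the rest of (4.2). □

### 4.2. Existence and dimension

Define the compact sets

$$\mathcal T_l=\{t\in[0,1]:A_k(t)\text{ holds for all }k\ge l\},$$

and let $\mathcal T=\bigcup_l\mathcal T_l$. For $0<u\le1$ put $\chi(u)=u^He^{-\sqrt{\log(1/u)}}$, and let $\chi(0)=0$.

**Lemma 4.2.** *Almost surely, every $t\in\mathcal T$ satisfies $\operatorname{sgn}(u)(Z_{t+u}-Z_t)\ge\frac12\chi(|u|)$ for all small enough $|u|$.*

*Proof.* Let $t\in[0,1]$ and $\rho_{k+1}\le|u|\le\rho_k$, and choose $j$ with $2^{j-1}<|u|\le2^j$. The points $t$ and $t+u$ lie in some interval $[i2^j,(i+2)2^j]$. On it, $Z-F^k$ has size $C2^{jH-2\delta k}$ by Lemma 2.3.

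By (2.3), the oscillation on this interval exceeds $\frac142^{jH-\delta k}$ with probability at most $C\exp(-c2^{2\delta k/q})$. For a given $k$ we need only $O(\rho_{k+1}^{-1})$ intervals. By the Borel–Cantelli lemma, for all large $k$ and all such $t,u$,

$$\big|(Z-F^k)_{t+u}-(Z-F^k)_t\big|\le\tfrac122^{-\delta k}|u|^H .$$

Combine this with (4.1), noting that $2^{-\delta k}|u|^H\ge\chi(|u|)$ when $|u|\le\rho_k$. □

**Proposition 4.3.** *There is a random measure $\mu$ carried by $\mathcal T$ such that $E\mu([0,1])=1$ and*

$$E\iint|t-s|^{-\gamma}\mu(ds)\mu(dt)<\infty\qquad\text{for every }0\le\gamma<1-\theta .$$

*Proof.* View $A_k(0)$ as a Borel set of pairs $(G_k,G_{k+1})$, and $Q'_k$ as a law for $G_k$. Choose positive $\eta_k\to0$ such that the probability in Proposition 4.1 is at least $1-\eta_k^2$. Let $\mathcal B_k$ be the set of functions $f$ with

$$Q'_{k+1}\{f':(f,f')\in A_k(0)\}\ge1-\eta_k .$$

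Markov's inequality gives $Q'_k(\mathcal B_k)\ge1-\eta_k$. For $f\in\mathcal B_k$, the set

$$\{f'\in\mathcal B_{k+1}:(f,f')\in A_k(0)\}$$

thus has $Q'_{k+1}$-probability at least $1-\eta_k-\eta_{k+1}$. Let $\pi_k(f)$ be its probability under $P$. By (2.2),

$$\pi_k(f)\ge2^{-(\theta+o(1))k},\qquad\text{uniformly in }f\in\mathcal B_k.\tag{4.7}$$

From now on we work under $P$. Let $B_k(t)$ be the event $\{G_k(t+\cdot)\in\mathcal B_k\}$. Fix a large $l$, so that $P(B_l(0))>0$, and for $m\ge l$ put

$$L_m(t)=\frac{1_{B_l(t)}}{P(B_l(0))}\prod_{k=l}^{m-1}\frac{1_{A_k(t)\cap B_{k+1}(t)}}{\pi_k(G_k(t+\cdot))}.$$

The product is taken to be zero as soon as an indicator vanishes. For each $t$, this is a martingale of mean one in the filtration of the $G_k$. By (4.7), $L_m(t)\le\rho_m^{-\theta-o(1)}$.

The $k$th factor depends only on $G_k$ and $G_{k+1}$ on $[t-\rho_k,t+\rho_k]$. If $|t-s|>3\rho_k$, the $k$th factors at $s$ and $t$ are therefore conditionally independent given $G_1,\dots,G_k$. Let $k\ge l$ be the least index with $|t-s|>3\rho_k$. For every $\eta>0$,

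$$E[L_m(s)L_m(t)]=E[L_{m\wedge k}(s)L_{m\wedge k}(t)]\le\|L_{m\wedge k}(s)\|_\infty\le C_\eta|t-s|^{-\theta-\eta}.$$

In the last step we used $\log\rho_k/\log\rho_{k-1}\to1$.

By martingale convergence, the measures $L_m(t)\,dt$ on $[0,1]$ converge weakly, almost surely, to a measure $\mu$. It is carried by $\mathcal T_l$, since each condition (4.1) is closed in $t$. The total masses are bounded in $L^2$ because $\theta<1$, so $E\mu([0,1])=1$. The energy bound follows from lower semicontinuity and Fatou's lemma. □

**Theorem 4.4.** *Let $Z$ be a Hermite process of any order $q\ge1$ and index $H\in(\frac12,1)$, or the negative of such a process, and define $\theta$ by (1.3). Almost surely, in every nonempty open interval, the points of increase of $Z$ form a set of Hausdorff dimension*

$$1-\theta\ge2H-1>0 .$$

*Proof.* By self-similarity and stationarity of the increments, it suffices to treat $[0,1]$.

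Proposition 4.3 and the energy criterion give $\dim\mathcal T\ge1-\theta$ with positive probability. The variable $\dim\mathcal T=\lim_l\dim\mathcal T_l$ is measurable with respect to the tail of the independent sequence $(G_k)$. The inequality therefore holds almost surely. By Lemma 4.2, $\mathcal T$ consists of points of increase.

For the upper bound, fix $\eta>0$ and $0<\gamma<H$. Almost surely, for large $n$, the increments of $Z$ over subintervals of $[0,1]$ of length at most $1/n$ are bounded by $n^{-\gamma}$. Suppose that $[\frac in,\frac{i+1}n]$ contains a point of increase with radius $2\eta$. Then

$$\operatorname{sgn}(u)(Z_{i/n+u}-Z_{i/n})\ge-n^{-\gamma},\qquad|u|\le\eta .$$

This event has probability $p(\eta n^{\gamma/H})\le n^{-\gamma\theta/H+o(1)}$. The expected number of indices $i$ for which it holds is thus at most $n^{1-\gamma\theta/H+o(1)}$. By Fatou's lemma, the points of increase with radius $2\eta$ have dimension at most $1-\gamma\theta/H$. Let $\gamma\uparrow H$ and $\eta\downarrow0$.

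The inequality $1-\theta\ge2H-1$ is Proposition 3.2. □

### 4.3. Levels visited once

For the regression problem we must keep the rest of the path away from the level of a point of increase.

**Lemma 4.5.** *Let $0<s_1<s_2<1$, and let $A$ be an event of positive probability determined by the increments of $Z$ on $[s_1,s_2]$. Let $f\in C[0,1]$ and $\eta>0$. With positive probability, $A$ occurs and $Z-f$ has oscillation less than $\eta$ on each of $[0,s_1]$ and $[s_2,1]$.*

*Proof.* By separability, there is a polynomial $\varphi$ such that, with positive probability, $A$ occurs and $Z+\varphi-f$ has oscillation less than $\eta/2$ on both outer intervals. We add approximately $\varphi$ to the path by resampling.

Split each outer interval into $N$ equal pieces. At the center of each piece place a cell of length $\ell=(L/N)^{1/H}$, where $L$ is a constant. Note that $\ell=o(1/N)$. By (2.5),

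$$M(J)=\varsigma c_0L\,He_q(\xi_J)/N .$$

The polynomial $He_q$ maps a bounded interval onto a neighborhood of zero. For $L$ large, we can therefore resample each $\xi_J$ within a fixed bounded set so that $M(J)$ is within $N^{-2}$ of the increment of $\varphi$ on the corresponding piece. Then $M-\varphi$ has oscillation $O(1/N)$ on both outer intervals.

In (2.6), pairs of points in the same cell contribute at most $C|V|\ell^{2H-1}$. Pairs in different cells occur only if $|V|\ge c/N$, and then $|V\cap S|\le CN\ell|V|$. Their contribution to the $j$th term is at most

$$C|V|(N\ell)^2\ell^{-(q-j)D}\le C|V|\ell^{jD}.$$

So $R$ has size $C\ell^{4\delta}$. The same computation with $j=q$ gives this size for the original contribution $V\mapsto Z(V\cap S)$.

Let $Z'$ be the resampled path. By (2.3), the oscillation of $Z'-Z-\varphi$ on each outer interval tends to zero in probability. The increments on $[s_1,s_2]$ are unchanged. For large $N$, the required event thus has positive probability for $Z'$. Since the law of $Z'$ is absolutely continuous with respect to that of $Z$, the lemma follows. □

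**Theorem 4.6.** *Let $Z$ and $\theta$ be as in Theorem 4.4, and let $a<b$ with $b>0$. On an event $\Omega_{a,b}$ of positive probability, $[a,b]$ lies in the interior of $Z([0,1])$, and $(a,b)$ contains a compact set of dimension*

$$\frac{1-\theta}H\ge2-\frac1H$$

*whose elements $x$ have the following property: for some $t\in(0,1)$ and $c>0$,*

$$Z_t=x,\qquad|Z_s-x|\ge c\,\chi(|s-t|)\quad\text{for all }s\in[0,1].\tag{4.8}$$

*If $b\le0$, the same holds with the exponent of $-Z$ in place of $\theta$. In particular, $\theta\ge1-H$.*

*Proof.* It suffices to treat $b>0$. Choose $x_0$ and $\eta\in(0,1)$ with $[x_0-2\eta,x_0+2\eta]\subset(a,b)\cap(0,\infty)$. For $U=[s_1,s_2]\subset(0,1)$ and $c\in(0,1)$, let $T(U,c)$ be the compact set of $t\in[s_1+c,s_2-c]$ such that

$$\operatorname{sgn}(s-t)(Z_s-Z_t)\ge c\,\chi(|s-t|)\qquad\text{for all }s\in U .$$

By Lemma 4.2, the sets $T(U,c)$ with rational parameters and $\operatorname{osc}_UZ<\eta$ cover $\mathcal T\cap(0,1)$. One of them has positive $\mu$-measure with positive probability. By Proposition 4.3 and Theorem 4.4, there are thus deterministic $U$ and $c$ for which

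$$A=\{\dim T(U,c)=1-\theta,\ \operatorname{osc}_UZ<\eta\}$$

has positive probability. For $t\in T(U,c)$, both $Z_t-Z_{s_1}$ and $Z_{s_2}-Z_t$ are at least $c'=c\chi(c)$.

Choose a continuous $f$ as follows. On $[0,s_1]$, require $f(0)=0$, $f\le f(s_1)=x_0$ and $\min f<a-1$. On $[s_2,1]$, require $f\ge f(s_2)$ and $f(1)-f(s_2)>b+1$. Let $\Omega_{a,b}$ be the event given by Lemma 4.5 with tolerance $\min(\eta,c'/2)$.

On this event the path goes below $a$ and above $b$. For $t\in T(U,c)$ we have $|Z_t-x_0|<2\eta$, and $|Z_s-Z_t|\ge c'/2$ for $s\notin U$. This proves (4.8).

Finally, (4.8) and the Hölder continuity of $Z$ give $\dim Z(T(U,c))=(1-\theta)/H$. A subset of the line has dimension at most one, so $\theta\ge1-H$. □

*Remark 4.7.* At a level satisfying (4.8),

$$\operatorname{Leb}\{s\in[0,1]:|Z_s-x|\le h\}=h^{1/H+o(1)}=o(h),\qquad h\to0.$$

The upper bound is (4.8), and the lower bound is Hölder continuity. Any continuous version of the local time therefore vanishes at $x$. In particular, the Rosenblatt local time, which is continuous by [13], has uncountably many zeros inside the range with positive probability.

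## 5. The Uniform Behavior of the Estimator

We return to the model (1.1), under the assumptions listed in the introduction. Fix $a<b$, and let $\Omega_{a,b}$ be the event of Theorem 4.6.

**Theorem 5.1.** *(i) Let $0<\alpha<H$ and $\eta>0$. Almost surely, for all large $n$, we have $S_n>0$ on $Z([0,1])$ and*

$$\sup_{r\in\mathcal C_\beta}\ \sup_{x\in Z([0,1])}|\hat r_n(x)-r(x)|\le n^{-\alpha\beta}+n^{-(1-H_2)(1-\alpha/H)+\eta}.$$

*In particular, $\alpha=\kappa/\beta$ gives the rate $n^{-\kappa+o(1)}$, with $\kappa$ as in (1.4).*

*(ii) Let $\alpha>H$. On $\Omega_{a,b}$, for all large $n$, the denominator $S_n$ vanishes somewhere in $[a,b]$.*

*Proof.* (i) Take $\alpha<\gamma<H$. If $x=Z_t$, then $|Z_s-x|\le h/2$ for $|s-t|\le ch^{1/\gamma}$, with a random $c>0$. Hence, for large $n$,

$$\inf_{x\in Z([0,1])}S_n(x)\ge cnh^{1/\gamma}\to\infty.\tag{5.1}$$

Write $K_i=K((x-Z_{i/n})/h)$ and $T_n(x)=\sum_iK_i\varepsilon_i$. Then

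$$|\hat r_n(x)-r(x)|\le h^\beta+|T_n(x)|/S_n(x).$$

We have $|E\varepsilon_i\varepsilon_j|\le C(1+|i-j|)^{2H_2-2}$. Separating the indices with $|i-j|\le S_n(x)$ from the others gives $\sum_jK_j|E\varepsilon_i\varepsilon_j|\le CS_n(x)^{2H_2-1}$. Thus

$$E[T_n(x)^2\mid Z]\le CS_n(x)^{2H_2}.$$

Given $Z$, the variable $T_n(x)$ lies in a fixed Wiener chaos. Apply hypercontractivity and the Borel–Cantelli lemma on a grid of mesh $n^{-5}$ in the range. Between neighboring grid points, $S_n$ and $T_n$ vary by $O(n^{-2})$, since $K$ is Lipschitz and $\max_i|\varepsilon_i|=O(n)$. We obtain, for large $n$ and uniformly on the range,

$$|\hat r_n(x)-r(x)|\le h^\beta+n^{\eta/2}S_n(x)^{H_2-1}.\tag{5.2}$$

Insert (5.1) with $\gamma$ close to $H$.

(ii) Take $H<H'<\alpha$ and a level $x\in(a,b)$ satisfying (4.8). For $y>0$,

$$\#\{i:|Z_{i/n}-x|\le y\}\le1+Cny^{1/H'},\tag{5.3}$$

with a random constant $C$. For $y=n^{-H'}$ this number is bounded, while $y/h\to\infty$. So $[x-y,x+y]$ contains an interval of length $2h$ with no design point, and $S_n$ vanishes at its center. □

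A sparse design is known to slow down estimation (see [11]). Here the levels of Theorem 4.6 play that role, and the two-point method [21] shows that the exponent $\kappa$ is optimal for Gaussian noise.

**Theorem 5.2.** *Suppose that $X$ is a fractional Brownian motion with $H_2\in(\frac12,1)$. For every $\eta>0$ and every sequence of estimators $\tilde r_n$,*

$$\liminf_{n\to\infty}\ \sup_{r\in\mathcal C_\beta}P\Big(\Omega_{a,b}\cap\Big\{\sup_{[a,b]}|\tilde r_n-r|\ge n^{-\kappa-\eta}\Big\}\Big)\ge\tfrac12P(\Omega_{a,b})>0 .$$

*Proof.* Choose $\alpha<H$ with $\kappa<\alpha\beta<\kappa+\eta$, and let $h=n^{-\alpha}$. For the integers $j$ with $2jh\in[a,b]$, put

$$f_j(y)=h^{\beta-1}(h-|y-2jh|)_+ .$$

Let $r=\sum_j\sigma_jf_j$, where the $\sigma_j$ are uniform on $\{0,1\}$ and independent of each other and of $(Z,X)$. Every such function belongs to $\mathcal C_\beta$, because its increments are bounded by $\min(h^{\beta-1}|x-y|,h^\beta)$.

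Let $\Sigma$ be the covariance matrix of the errors, and put

$$v^j=\big(f_j(Z_{i/n})\big)_{0\le i<n},\qquad\Delta_n=\min_j\,(v^j)^\top\Sigma^{-1}v^j .$$

We claim that $\Delta_n\to0$ on $\Omega_{a,b}$.

The spectral density of the errors is at least $c|\lambda|^{1-2H_2}$ on $[-\pi,\pi]$. On the same interval,

$$|\lambda|^{2H_2-1}\le C\sum_{l\ge1}l^{-2H_2}(1-\cos l\lambda).$$

By the Cauchy–Schwarz inequality and Parseval's identity, every vector $v$, extended by zero, satisfies

$$v^\top\Sigma^{-1}v=\sup_{z\ne0}\frac{(z^\top v)^2}{z^\top\Sigma z}\le C\sum_{l\ge1}l^{-2H_2}\sum_{i\in\mathbb Z}(v_{i+l}-v_i)^2.\tag{5.4}$$

Take a level $x\in(a,b)$ satisfying (4.8), and let $v=v^j$ with $|2jh-x|\le h$. Choose $\max(\frac12,\alpha)<\gamma<H<H'$. By (5.3), which holds for every $H'>H$, the vector $v$ has at most $Cnh^{1/H'}$ nonzero entries. For large $n$ its first and last entries vanish. Hölder continuity then gives

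$$|v_{i+l}-v_i|\le Ch^\beta\min\big(1,(l/m)^\gamma\big),\qquad m=nh^{1/\gamma}.$$

Since $2\gamma-2H_2>-1$, (5.4) yields

$$\Delta_n\le Ch^{2\beta}\,nh^{1/H'}\,(nh^{1/\gamma})^{1-2H_2}.$$

As $\gamma,H'\to H$, the exponent of $n$ on the right tends to $-2\alpha\beta+2(1-H_2)(1-\alpha/H)$. This is negative because $\alpha\beta>\kappa$, and the claim follows.

Now condition on $Z$, let $j$ be the first index attaining $\Delta_n$, and condition on all the $\sigma_i$ with $i\ne j$. The two values of $\sigma_j$ give Gaussian laws at Kullback–Leibler distance $\Delta_n/2$. By Pinsker's inequality, every rule for guessing $\sigma_j$ errs with probability at least $\frac12-\frac14\sqrt{\Delta_n}$.

An estimate of $r(2jh)=\sigma_jh^\beta$ with error less than $h^\beta/2$ determines $\sigma_j$. Moreover $h^\beta/2\ge n^{-\kappa-\eta}$ for large $n$. Integrate over $\Omega_{a,b}$, apply Fatou's lemma, and bound the average over $(\sigma_j)$ by the supremum over $\mathcal C_\beta$. □

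*Remark 5.3.* The exponent $\kappa$ is caused by exceptional levels. Every finite measure $m$ on the line satisfies $\liminf_{h\to0}m([x-h,x+h])/h>0$ for $m$-almost every $x$. Apply this to the occupation measure. For $\alpha<H$ and almost every $t$, we get $S_n(Z_t)\ge c(t)nh$ for large $n$. By (5.2), the error at $Z_t$ then has exponent at least $\min(\alpha\beta,(1-H_2)(1-\alpha))$. This exceeds $\kappa$ when $\alpha$ is slightly larger than $\kappa/\beta$.

*Remark 5.4.* We have not determined the value of $\theta$ within $[1-H,2-2H]$, or whether $Z$ and $-Z$ have the same exponent when $q$ is even. The critical bandwidth $\alpha=H$ is not treated, and Theorem 5.2 makes no claim about non-Gaussian errors.

## References

1. Aurzada, F., Guillotin-Plantard, N., and Pène, F.: Persistence probabilities for stationary increment processes, *Stochastic Process. Appl.* **128** (2018), 1750–1771.
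2. Aurzada, F. and Mönch, C.: Persistence probabilities and a decorrelation inequality for the Rosenblatt process and Hermite processes, *Theory Probab. Appl.* **63** (2019), 664–670.
3. Benigni, L., Cosco, C., Shapira, A., and Wiese, K. J.: Hausdorff dimension of the record set of a fractional Brownian motion, *Electron. Commun. Probab.* **23** (2018), no. 22.
4. Bertoin, J.: Increase of stable processes, *J. Theoret. Probab.* **7** (1994), 551–563.
5. Čoupek, P., Kříž, P., and Maslowski, B.: Parameter estimation and singularity of laws on the path space for SDEs driven by Rosenblatt processes, *Stochastic Process. Appl.* **179** (2025).
6. Csiszár, I.: Sanov property, generalized I-projection and a conditional limit theorem, *Ann. Probab.* **12** (1984), 768–793.
7. Doney, R. A.: Increase of Lévy processes, *Ann. Probab.* **24** (1996), 961–970.
8. Duffy, J. A.: Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression, arXiv:1505.01787 (2015).
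9. Dvoretzky, A., Erdős, P., and Kakutani, S.: Nonincrease everywhere of the Brownian motion process, *Proc. Fourth Berkeley Symposium*, Vol. II (1961), 103–116.
10. Fröhlich, J., Israel, R., Lieb, E. H., and Simon, B.: Phase transitions and reflection positivity I, *Comm. Math. Phys.* **62** (1978), 1–34.
11. Gaïffas, S.: Convergence rates for pointwise curve estimation with a degenerate design, *Math. Methods Statist.* **14** (2005), 1–27.
12. Kahane, J.-P.: Positive martingales and random measures, *Chinese Ann. Math. Ser. B* **8** (1987), 1–12.
13. Kerchev, G., Nourdin, I., Saksman, E., and Viitasaari, L.: Local times and sample path properties of the Rosenblatt process, *Stochastic Process. Appl.* **131** (2021), 498–522.
14. Khoshnevisan, D. and Lee, C. Y.: On the slow points of fractional Brownian motion, arXiv:2603.07483 (2026).
15. Molchan, G. M.: Maximum of a fractional Brownian motion: probabilities of small values, *Comm. Math. Phys.* **205** (1999), 97–111.
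16. Nualart, D.: *The Malliavin Calculus and Related Topics.* Second edition, Springer, 2006.
17. Peres, Y.: Points of increase for random walks, *Israel J. Math.* **95** (1996), 341–347.
18. Ray, D.: Sojourn times of diffusion processes, *Illinois J. Math.* **7** (1963), 615–630.
19. Sued, M., Torres, S., and Tudor, C. A.: Nonparametric regression with non-Gaussian long memory, *Commun. Stoch. Anal.* **7** (2013), 255–273.
20. Takenaka, S.: Integral-geometric construction of self-similar stable processes, *Nagoya Math. J.* **123** (1991), 1–12.
21. Tsybakov, A. B.: *Introduction to Nonparametric Estimation.* Springer, 2009.
22. Wang, Q. and Phillips, P. C. B.: Asymptotic theory for local time density estimation and nonparametric cointegrating regression, *Econometric Theory* **25** (2009), 710–738.
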